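# Second-Order E-unification with Free Symbols Has Type Zero for Every First-Order Theory with a Non-trivial Finite Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudasov introduced $E$-unification for second-order abstract syntax and observed that his procedure may return redundant unifiers. We ask for which theories $E$ redundancy can be avoided. We work over one type and allow two free unary operators and a free constant. We give one fixed problem, with three constraints, that has no minimal complete set of $E$-unifiers for any first-order theory $E$ with a finite model of at least two elements. The same holds for every consistent first-order theory that is monoidal, has a Mal'cev term, or defines a lattice. In contrast, every first-order theory has a conservative extension, by a conditional and one binder, in which all solvable problems have most general unifiers. For consistent theories, the binder cannot be dropped from this extension.

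## 1 Introduction

A set of unifiers is minimal when none of its members is an instance of another. Whether a problem has a minimal complete set depends on the equational theory. Take the constraint

$$\forall x.\ M[x,x]\stackrel{?}{=}P[N[x]]. \tag{1}$$

One of its unifiers is

$$N[x]\mapsto H[x,x],\qquad P[z]\mapsto K[z,z],\qquad M[x,y]\mapsto K[H[y,x],H[x,y]].$$

Giving $H$ and $K$ more parameters produces infinitely many similar unifiers. We will see that, modulo the lattice axioms, no unifier subsumes them all. Modulo the group axioms, however, there is a most general unifier:

$$M[x,y]\mapsto M[x,y]\cdot M[x,x]^{-1}\cdot P[N[x]].$$

One might hope that a rich enough algebraic theory repairs every problem in this way. That happens in first-order unification, where discriminator varieties are unitary [6]. We show that it does not happen in second-order abstract syntax. Among first-order theories with a non-trivial finite model, those that repair (1) are exactly those with a Mal'cev term. A Mal'cev term, in turn, destroys minimal complete sets for a second problem.

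### 1.1 Related Work

Kudasov [13] defines $E$-unification on top of the second-order equational logic of Fiore and Hur [9]. He defines minimal complete sets of unifiers and notes that the output of his procedure need not be minimal. He also asks whether well-behaved fragments, such as monoidal theories [17], carry over to his setting. Our results limit what any procedure can achieve in these directions.

Higher-order problems without minimal complete sets go back to Gould [10] and, at order three, to Huet [11]. Fages and Huet [8] found a first-order theory of type zero. The closest equational result is due to Qian and Wang [18]; see also Boudet and Contejean [5]. Modulo associativity and commutativity, the constraint $M[x,y]\stackrel{?}{=}M[y,x]$ has no minimal complete set. We reuse their idea of placing several solutions under a fresh metavariable.

These examples concern particular theories. For instance, the last one has a most general unifier modulo semilattices. We know of no earlier result that covers all theories with a non-trivial finite model.

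Constraint (1) resembles $F\,X\stackrel{?}{=}G\,a$, which Vukmirović, Bentkamp and Nummelin [19] give as a problem with infinitely many incomparable unifiers. Niederhauser and Middeldorp [16] obtain minimal complete sets for deterministic higher-order patterns without additional axioms. Cerna and Buran [7] prove type zero for the dual problem of anti-unification in the simply-typed $\lambda$-calculus.

Our positive result adapts Löwenheim's formula for Boolean unifiers [15] and its extension by Burris [6]. The binder it uses is the Skolem function for extensionality, familiar from higher-order theorem proving [4].

### 1.2 Contribution

Our main result is a single problem that has type zero modulo a wide class of theories.

- Section 2 fixes the syntax and describes the theories we cover.
- Section 3 gives a criterion for type zero.
- Section 4 presents two problems and a family of unifiers for each.
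- Section 5 proves lower bounds for unifiers that subsume members of these families, and deduces the main theorem.
- Section 6 restores most general unifiers with a binder.
- Section 7 discusses the cases that remain open.

## 2 Second-Order Abstract Syntax

This section fixes notation, following [9, 13], and introduces the conditions on theories. There is a single type throughout.

### 2.1 Terms and Models

Terms are built from variables, operators that may bind variables, and metavariable applications $M[t_1,\dots,t_s]$. There are countably many metavariables of each arity. A **substitution** maps metavariables $M[\bar v]$ to terms whose free variables are among $\bar v$.

A **presentation** $E$ is a set of equations between terms. Variables in axioms stand for metavariables without parameters. We have $s\equiv_E t$ exactly when $s$ can be turned into $t$ by replacing instances of axioms, in either direction and in any context [9, Section 8]. We call $E$:

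- **consistent** if $x\not\equiv_E y$;
- **binder-free** if no operator of the signature binds a variable;
- **first-order** if it is binder-free and no metavariable in an axiom has parameters.

For first-order $E$, the relation $\equiv_E$ is thus ordinary equational consequence, with metavariables read as uninterpreted function symbols.

Our signature is $\Sigma=\Sigma_0\uplus\{\mathsf f,\mathsf g,\mathsf c\}$, where $\mathsf f,\mathsf g$ are unary and $\mathsf c$ is a constant. The axioms mention only operators of $\Sigma_0$. The metavariables and $\mathsf f,\mathsf g,\mathsf c$ are the **free symbols**.

A **model** of $E$ is a non-empty set with an interpretation of $\Sigma_0$ in which the axioms hold, whatever functions the metavariables denote. Binding operators take functions as arguments. If $s\equiv_E t$, then $s$ and $t$ agree in every model, under every interpretation of the free symbols.

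### 2.2 Atoms

Let $E$ be first-order and consistent. Write $\mathbf F(X)$ for the free model on $X$, and $\mathbf T$ for the set of all terms modulo $\equiv_E$. An **atom** is an element $J[\bar b]$ of $\mathbf T$, where $J$ is a free symbol. The next lemma is a form of the variable abstraction used in combination methods [3].

**Lemma 1.**

1. Let $\mathbf A$ be a model. Choose a value in $\mathbf A$ for each variable, and a function $\varphi_J:\mathbf T^s\times\mathbf A^s\to\mathbf A$ for each $s$-ary free symbol $J$. There is a unique $\Sigma_0$-homomorphism $\gamma:\mathbf T\to\mathbf A$ with these values such that $\gamma(J[\bar b])=\varphi_J(\bar b,\gamma\bar b)$.
2. No atom is a variable. Two atoms are equal only if their heads are equal and their arguments are equal in $\mathbf T$. The variables and atoms freely generate $\mathbf T$ as a model of $E$.

*Proof.* Interpret $J$ on $\mathbf T\times\mathbf A$ by $(\bar b,\bar a)\mapsto(J[\bar b],\varphi_J(\bar b,\bar a))$. Evaluate terms there, pairing each variable with its chosen value. The first component of the evaluation is the identity, and the second is $\gamma$. Uniqueness follows by induction on terms.

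In particular, $\gamma$ can take arbitrary prescribed values on the variables and on the pairs $(J,\bar b)$. Since $E$ has a model with at least two elements, item 2 follows. ∎

We call the variables and atoms the **basis** of $\mathbf T$.

### 2.3 Conditions on First-Order Theories

An element of $\mathbf F(X)$ is **idempotent** if it becomes $x$ when all generators are replaced by $x$.

**Definition 2.** Let $E$ be first-order and consistent.

1. $E$ satisfies the **rank condition** if no free model on $n<\infty$ generators is generated by fewer than $n$ elements.
2. A **selector** $\xi$ assigns to each idempotent element $t$ of a free model a non-empty set $\xi(t)$ of generators, each occurring in every term for $t$. We require
$$\xi(\varphi t)=\bigcup_{x\in\xi(t)}\xi(\varphi x)$$
for every homomorphism $\varphi$ of free models that sends generators to idempotent elements.
3. A **cancellation term** is a $\Sigma_0$-term $q$ with $q(u,z,z)\equiv_E u$ and $q(u,z,z')\not\equiv_E u$.
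4. A **Mal'cev term** [14] is a $\Sigma_0$-term $q$ with $q(u,z,z)\equiv_E u\equiv_E q(z,z,u)$.
5. $E$ **defines a lattice** if two binary $\Sigma_0$-terms satisfy the lattice axioms.

Every Mal'cev term is a cancellation term. A selector is an interpretation of the idempotent terms in semilattices. Kearnes and Kiss [12] study the varieties that have no such interpretation, but we do not need their results.

**Example 3.** A finite model $\mathbf A$ with at least two elements gives the rank condition. Indeed, the free model on $n$ generators has $|\mathbf A|^n$ homomorphisms to $\mathbf A$, while a model generated by $k$ elements has at most $|\mathbf A|^k$.

This covers groups, rings, lattices and Boolean algebras. It also covers all theories whose axioms have the same variables on both sides: read each operator as disjunction on $\{0,1\}$.

**Example 4.** Untyped pairing, with or without surjectivity, fails the rank condition but has a selector. Interpret it on infinite bit sequences, with $\mathsf{pair}$ as interleaving. Entry $0$ of an idempotent term is copied from entry $0$ of exactly one variable. Select that variable.

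If we add $\mathsf{dec}(\mathsf{enc}(u,z),z)\equiv u$, then $\mathsf{dec}(\mathsf{enc}(u,z),z')$ is a cancellation term.

**Proposition 5.** Every consistent monoidal theory has a cancellation term or a selector.

*Proof.* The terms of such a theory are the linear combinations $\sum a_ix_i$ over a semiring with $0\neq1$ [17]. If $a+b=0$ for some $a\neq0$, then $u+az+bz'$ is a cancellation term.

Assume there are no such $a,b$. Write $a\le b$ if $a+d=b$ for some $d$, and let $R$ be the subsemiring of elements below some natural number. The set $\{0\}$ is a downward closed additive submonoid of $R$ that omits $1$. Let $I$ be a maximal such submonoid. It is closed under multiplication by $R$ on both sides, because $a\le n$ gives $ai\le ni$ and $ia\le ni$.

If $a,b\in R\setminus I$, maximality gives $1\le i+na$ and $1\le i'+nb$ for some $i,i'\in I$ and some $n$. Multiplying gives $1\le i''+n^2ab$ with $i''\in I$, so $ab\notin I$. Thus a sum lies outside $I$ exactly when some summand does, and a product exactly when both factors do.

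The idempotent terms are those with $\sum a_i=1$. Hence $\xi(\sum a_ix_i)=\{x_i:a_i\notin I\}$ is a selector. ∎

## 3 Minimal Complete Sets of E-unifiers

This section recalls how unifiers are compared and states our criterion for type zero.

A **problem** $S$ is a finite conjunction of constraints $\forall\bar x.\,s\stackrel{?}{=}t$. An **$E$-unifier** is a substitution $\sigma$ for its metavariables such that $\sigma s\equiv_E\sigma t$ for each constraint.

We write $\sigma\preccurlyeq\theta$, and say that $\sigma$ **subsumes** $\theta$, if some substitution $\eta$ satisfies $\eta\circ\sigma\equiv_E\theta$ on the metavariables of $S$. This is the usual restricted preorder; see [2] for the effect of other choices.

**Definition 6.** A set of unifiers is **complete** if every unifier is subsumed by a member. It is **minimal** if no member subsumes another. A unifier is **most general** if it subsumes all unifiers. A problem has **type zero** if it has no minimal complete set of unifiers.

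The following criterion is of a standard kind; compare [1].

**Lemma 7.** Let $\theta,\tau_1,\tau_2,\dots$ be unifiers of $S$ such that:

1. for every unifier $\sigma\preccurlyeq\theta$ and every $k$, some unifier subsumes both $\sigma$ and $\tau_k$;
2. no unifier subsumes all the $\tau_k$.

Then $S\land S'$ has type zero for every solvable, possibly empty, problem $S'$ that shares no metavariable with $S$.

*Proof.* Suppose $\mathcal C$ is a minimal complete set for $S\land S'$, and let $\theta'$ unify $S'$. Choose a member $\sigma_1\cup\sigma_2$ of $\mathcal C$ that subsumes $\theta\cup\theta'$, where $\sigma_1$ is its part for $S$.

Fix $k$, and let $\sigma_1'$ be a unifier of $S$ that subsumes $\sigma_1$ and $\tau_k$. Rename the metavariables in its values apart from those in the values of $\sigma_2$. Then $\sigma_1'\cup\sigma_2$ is a unifier that subsumes $\sigma_1\cup\sigma_2$. Some member of $\mathcal C$ subsumes it, and by minimality that member is $\sigma_1\cup\sigma_2$. So $\sigma_1\preccurlyeq\tau_k$ for every $k$, contradicting item 2. ∎

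## 4 Two Unification Problems

We now present the two problems and check the first hypothesis of Lemma 7 for each.

### 4.1 The Diagonal Problem

**Definition 8.** The **diagonal problem** $S_1$ is constraint (1). For $r\ge1$, take $r$-ary metavariables $H$ and $K$. The **row** $\rho_j$ is $H[x,\dots,y,\dots,x]$, with $y$ in position $j$ only. The unifier $\tau_r$ is

$$N[x]\mapsto H[x,\dots,x],\qquad P[z]\mapsto K[z,\dots,z],\qquad M[x,y]\mapsto K[\rho_1,\dots,\rho_r].$$

The unifier $\theta_0$ is $N[x]\mapsto x,\ P[z]\mapsto z,\ M[x,y]\mapsto x$.

We write a unifier of $S_1$ as a triple of terms $(m(x,y),p(z),n(x))$.

**Lemma 9.** For any $E$, any unifier $\sigma\preccurlyeq\theta_0$ of $S_1$ and any $r$, some unifier subsumes both $\sigma$ and $\tau_r$.

*Proof.* Let $\sigma=(m,p,n)$. After renaming, $H$ and an $(r+1)$-ary metavariable $L$ do not occur in it. Put $\nu=H[x,\dots,x]$ and

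$$\begin{aligned}
m'&=L[m(\nu,\rho_1),\ m(\rho_1,\rho_1),\dots,m(\rho_r,\rho_r)],\\
p'&=L[p(z),\dots,p(z)],\\
n'&=n(\nu).
\end{aligned}$$

When $y=x$, every argument of $L$ in $m'$ becomes $m(\nu,\nu)\equiv_E p(n(\nu))$. So $(m',p',n')$ is a unifier.

Mapping $H$ and $L$ to their first parameters gives $\sigma$. To obtain $\tau_r$, instantiate the metavariables of $\sigma$ as in $\sigma\preccurlyeq\theta_0$, and map $L[v_0,\dots,v_r]$ to $K[v_1,\dots,v_r]$. ∎

### 4.2 The Shift Problem

**Definition 10.** The **shift problem** $S_2$ consists of

$$\begin{aligned}
\forall x,y.\ \ U[\mathsf f(x),y]&\stackrel{?}{=}Q[x,y,\mathsf c,\mathsf g(y)],\\
\forall x,y.\ \ U[x,\mathsf f(y)]&\stackrel{?}{=}Q[x,y,\mathsf g(x),\mathsf c].
\end{aligned}$$

In a model, these constraints let us move an $\mathsf f$ from one argument of $U$ to the other whenever $\mathsf g(x)=\mathsf g(y)=\mathsf c$.

**Lemma 11.** For any $E$, any two unifiers $\sigma,\sigma'$ of $S_2$ are subsumed by a common unifier.

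*Proof.* For a fresh $L$, map $U[\bar v]$ to $L[\sigma U[\bar v],\sigma'U[\bar v]]$, and treat $Q$ in the same way. This is a unifier because the parameters in $S_2$ contain no metavariables. The two projections for $L$ give $\sigma$ and $\sigma'$. ∎

To build unifiers of $S_2$, we need an operation that updates an accumulator and is idle when either of two inputs equals $\mathsf c$.

**Definition 12.** Let $E$ be binder-free. A **gate** is a term $\Phi(u,x,y)$ without $\mathsf f$ and $\mathsf g$ such that, for $\varepsilon(u)=\Phi(u,\mathsf c,\mathsf c)$:

- **(G1)** $\Phi(u,\mathsf c,y)\equiv_E\varepsilon(u)\equiv_E\Phi(u,x,\mathsf c)$;
- **(G2)** $\Phi(\varepsilon(u),x,y)\equiv_E\Phi(u,x,y)\equiv_E\varepsilon(\Phi(u,x,y))$;
- **(G3)** in models of arbitrarily large cardinality, $\Phi(\mathsf c,x,y)=\varepsilon(\mathsf c)$ fails for some interpretation of the free symbols and variables.

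**Lemma 13.** A binder-free $E$ has a gate in each of these cases:

1. a $\Sigma_0$-term $q$ satisfies $q(u,z,z)\equiv_E u$, and $q(u,z,z')=u$ fails in models of arbitrarily large cardinality;
2. $E$ is first-order and consistent, and has a cancellation term or defines a lattice.

*Proof.* For item 1, take a binary metavariable $K$ and a unary metavariable $L$, and put

$$\Phi(u,x,y)=q\bigl(u,\ L[q(u,K[\mathsf c,\mathsf c],K[x,\mathsf c])],\ L[q(u,K[\mathsf c,y],K[x,y])]\bigr).$$

If $x=\mathsf c$, both arguments of $L$ equal $u$. If $y=\mathsf c$, they coincide. So (G1) and (G2) hold, with $\varepsilon(u)\equiv_E u$.

For (G3), interpret $\mathsf c$ and choose $\alpha,\beta$ so that $q(\mathsf c,\alpha,\beta)\neq\mathsf c$. Pick $a\neq\mathsf c$. Let $K$ be $\beta$ at $(a,a)$ and $\alpha$ elsewhere. Let $L$ be $\alpha$ at $\mathsf c$ and $\beta$ elsewhere. Then $\Phi(\mathsf c,a,a)=q(\mathsf c,\alpha,\beta)\neq\mathsf c$.

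For item 2, direct powers supply large models, so a cancellation term falls under item 1. For a lattice, put $\Phi(u,x,y)=u\vee\mathsf c\vee(x\wedge y)$. Then $\varepsilon(u)\equiv_E u\vee\mathsf c$, and (G1) and (G2) are lattice identities. Taking $x=y>\mathsf c$ gives (G3). ∎

**Definition 14.** Given a gate, write

$$[(s_0,t_0),\dots,(s_k,t_k)]=\Phi(\cdots\Phi(\Phi(\mathsf c,s_0,t_0),s_1,t_1)\cdots,s_k,t_k).$$

Put $x^{(i)}=\mathsf g(\mathsf f^i(x))$ and $y^{(i)}=\mathsf g(\mathsf f^i(y))$. For $k\ge1$, the substitution $\pi_k$ is

$$\begin{aligned}
U[x,y]&\mapsto[(x^{(0)},y^{(k)}),(x^{(1)},y^{(k-1)}),\dots,(x^{(k)},y^{(0)})],\\
Q[x,y,x',y']&\mapsto[(x',y^{(k+1)}),(x^{(1)},y^{(k)}),\dots,(x^{(k)},y^{(1)}),(x^{(k+1)},y')].
\end{aligned}$$

Each $\pi_k$ unifies $S_2$. By (G1) and (G2), setting $x'=\mathsf c$ deletes the first pair from the value of $Q$. With $y'=\mathsf g(y)$, what remains is $\pi_kU[\mathsf f(x),y]$. Similarly, setting $y'=\mathsf c$ and $x'=\mathsf g(x)$ leaves $\pi_kU[x,\mathsf f(y)]$.

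## 5 Proof of Type Zero

We can now state the main theorem.

**Theorem 15.** Let $E$ be a consistent first-order presentation over one type that does not mention $\mathsf f,\mathsf g,\mathsf c$.

1. Suppose $E$ satisfies the rank condition. Then $S_1$ has a most general unifier if $E$ has a Mal'cev term, and has type zero otherwise.
2. If $E$ has a selector, then $S_1$ has type zero.
3. If $E$ has a cancellation term or defines a lattice, then $S_2$ has type zero.

Under each of the three hypotheses, $S_1\land S_2$ has type zero. In particular, this holds if $E$ has a finite model with at least two elements, has a Mal'cev term, or is monoidal.

The remaining task is to show that no unifier subsumes a whole family. We have no normal forms for $E$, and the instantiating substitution may be arbitrarily large. Each of the three bounds below is independent of that substitution.

### 5.1 A Lower Bound for the Shift Problem

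The idea is to shift the second argument of $U$ backwards along a new chain of elements, until a shallow term can no longer see where the chain ends.

**Lemma 16.** Let $E$ be binder-free with a gate, and let $\sigma\preccurlyeq\pi_k$ be a unifier of $S_2$. Then some branch of $s=\sigma U[x,y]$ contains at least $k$ occurrences of $\mathsf f$.

*Proof.* Let $\eta\circ\sigma\equiv_E\pi_k$ and $\kappa=|\Sigma|+\aleph_0$. By (G3), take a model of cardinality greater than $\kappa$, with an interpretation of $\mathsf c$ and the metavariables, and elements $a,b$ such that $\Phi(\mathsf c,a,b)\neq\varepsilon(\mathsf c)$.

Choose distinct elements $x_0,\dots,x_k,y_0$, all different from $\mathsf c$. Put

$$\mathsf f(x_i)=x_{i+1}\ \ (i<k),\qquad \mathsf g(x_k)=a,\qquad \mathsf g(y_0)=b,$$

and let all other values of $\mathsf f$ and $\mathsf g$ be $\mathsf c$. By (G1) and (G2), $\pi_kU$ has value $\Phi(\mathsf c,a,b)$ at $(x_0,y_0)$ and value $\varepsilon(\mathsf c)$ at $(x_0,\mathsf c)$. Now reinterpret each metavariable $J$ as the function denoted by $\eta J$. Then

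$$s(x_0,y_0)\neq s(x_0,\mathsf c). \tag{2}$$

Let $B_{k+1}$ be the closure of $\{x_0,\dots,x_k,y_0\}$ under all operators and metavariables. For $i=k,\dots,1$, choose $z_i\notin B_{i+1}$, and let $B_i$ be the $\Sigma_0$-subalgebra generated by $B_{i+1}$ and $z_i$. These choices are possible because every $B_i$ has at most $\kappa$ elements.

For each choice of $z_0\in\{y_0,\mathsf c\}$, define a new interpretation of the free symbols:

- on tuples from $B_{k+1}$, nothing changes;
- $\mathsf f(z_i)=z_{i-1}$ for $1\le i\le k$;
- every other value is $\mathsf c$.

The two interpretations differ only at $\mathsf f(z_1)$, and both preserve the two values in (2).

Since $\sigma$ is a unifier, the instantiated constraints hold in both interpretations. For $i<k$ we have $\mathsf g(x_i)=\mathsf g(z_{i+1})=\mathsf c$, so

$$s(x_i,z_i)=s(x_i,\mathsf f(z_{i+1}))=s(\mathsf f(x_i),z_{i+1})=s(x_{i+1},z_{i+1}).$$

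Hence $s(x_0,z_0)=s(x_k,z_k)$. By (2), the value $s(x_k,z_k)$ depends on the choice of $z_0$.

For $i\ge2$, the set $B_i$ is closed under all symbols except $\mathsf f$, and $\mathsf f(B_i)\subseteq B_{i-1}$. Suppose every branch of $s$ has fewer than $k$ occurrences of $\mathsf f$. Since $x_k,z_k\in B_k$, the evaluation of $s(x_k,z_k)$ then applies $\mathsf f$ only to elements of $B_2$. As $z_1\notin B_2$, the result does not depend on $z_0$, a contradiction. ∎

### 5.2 Lower Bounds for the Diagonal Problem

In this subsection $E$ is first-order and consistent. Fix a unifier $\sigma=(m,p,n)$ of $S_1$, given by specific terms, and a substitution $\eta$ with $\eta\circ\sigma\equiv_E\tau_r$.

For each $s$-ary free symbol $J$, let $\eta J$ be its image, a term in parameters $v_1,\dots,v_s$. If $\eta$ does not replace $J$, this term is $J[\bar v]$. Let $\delta$ be the substitution of $x$ for $y$. Both $\eta$ and $\delta$ act on $\mathbf T$ as $\Sigma_0$-homomorphisms. They commute, and $\delta$ maps the basis into itself. The unifier equation is $\delta m=p(n)$.

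For $X\subseteq\mathbf T$, let $\langle X\rangle$ be its closure under all operators and metavariables. Then $\eta\langle X\rangle\subseteq\langle\eta X\rangle$ and $\delta\langle X\rangle\subseteq\langle\delta X\rangle$.

**Lemma 17.** If $E$ satisfies the rank condition and has no Mal'cev term, then $m$ contains a free symbol of arity at least $r$.

*Proof.* Call an atom $J[\bar b]$ **upper** if every $\delta b_i$ lies in $\langle n\rangle$. An atom $A$ is upper exactly when $\delta A$ is. We distinguish two cases.

**Case 1: some upper subterm $J[b_1,\dots,b_s]$ of $m$ has all the rows in $D=\langle\eta b_1,\dots,\eta b_s\rangle$.**

We have $\delta D\subseteq\langle H[x,\dots,x]\rangle$. The latter set omits $x$, because its elements do not depend on $x$ when $H$ is interpreted as a constant function. Hence $x,y\notin D$, and no atom with all its arguments in $D$ is a row.

Let $\lambda:\mathbf T\to\mathbf F(e_0,\dots,e_r)$ send $\rho_j$ to $e_j$ and every other basis element to $e_0$. It sends every atom with arguments in $D$ to $e_0$. By induction on the generation of $D$, the set $\lambda D$ lies in the subalgebra generated by $e_0,\lambda\eta b_1,\dots,\lambda\eta b_s$. This subalgebra therefore contains $e_0,\dots,e_r$. The rank condition gives $s\ge r$.

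**Case 2: there is no such subterm.** We construct a Mal'cev term, contradicting the hypothesis.

Work in $\mathbf F=\mathbf F(e_1,e_2,e_3)$. For a term $t$ and $e\in\mathbf F$, let $t^e$ be the function on $\mathbf F$ that $t$ denotes when every free symbol is constantly $e$. Let $\alpha:\mathbf T\to\mathbf F$ send $K[\rho_1,\dots,\rho_r]$ to $e_1$ and every other basis element to $e_2$.

By Lemma 1, there is a homomorphism $\gamma:\mathbf T\to\mathbf F$ that sends variables to $e_2$ and satisfies

$$\gamma(J[\bar b])=\begin{cases}(\eta J)^{e_3}(\gamma\bar b)&\text{if }J[\bar b]\text{ is upper},\\ \alpha\eta(J[\bar b])&\text{otherwise.}\end{cases}$$

Put $q(e_1,e_2,e_3)=\gamma(m)$.

*First identity.* Let $\gamma_1$ be $\gamma$ followed by $e_3\mapsto e_2$. We show by induction that $\gamma_1t=\alpha\eta t$ for every subterm $t$ of $m$. Only an upper atom $J[\bar b]$ needs an argument.

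After substituting $\eta\bar b$ for the parameters, each atom of $\eta J$ has its arguments in $\langle\eta\bar b\rangle$. By the case assumption it differs from $K[\rho_1,\dots,\rho_r]$, so $\alpha$ sends it to $e_2$. Thus

$$\alpha\eta(J[\bar b])=(\eta J)^{e_2}(\alpha\eta\bar b)=\gamma_1(J[\bar b]).$$

It follows that $q(e_1,e_2,e_2)=\alpha\eta m=e_1$.

*Second identity.* Let $\gamma_2$ and $\alpha_2$ be $\gamma$ and $\alpha$ followed by $e_1\mapsto e_2$. Since $\alpha_2$ sends the whole basis to $e_2$, we have $\alpha_2\delta=\alpha_2$, and so $\alpha_2\eta\delta=\alpha_2\eta$. Induction on terms now gives $\gamma_2\delta=\gamma_2$.

Every atom of $p$ becomes upper when $n$ is substituted for $z$. Since $\eta p=K[z,\dots,z]$, we get

$$q(e_2,e_2,e_3)=\gamma_2(\delta m)=\gamma_2(p(n))=(\eta p)^{e_3}(\gamma_2n)=e_3.$$

So $q$ is a Mal'cev term. ∎

If $E$ has pairing, all rows can pass through a single argument, and counting arguments is no longer enough. A selector lets us trace each row to the subterm that produced it.

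**Lemma 18.** If $E$ has a selector $\xi$, then $m$ has at least $r$ subterms.

*Proof.* For each free symbol $J$ of $m$ and each subterm $w$ of $\eta J$, take a new metavariable of the same arity as $J$ that does not occur in $\sigma$. We may assume that $\eta$ maps it to $w$.

**Sources.** Let $Y$ consist of the variables and all pairs of atoms. Define $\gamma:\mathbf T\to\mathbf F(Y)$ by Lemma 1, as follows. It fixes the variables. For $A=J[\bar b]$, the value $\gamma A$ is the image of $\eta J$ under the homomorphism that sends $v_i$ to $\gamma b_i$ and each atom $C$ to $(A,C)$.

Let $\mathrm{ev}:\mathbf F(Y)\to\mathbf T$ fix the variables and send $(J[\bar b],C)$ to the atom $C[\bar v\mapsto\eta\bar b]$. By induction, $\mathrm{ev}\circ\gamma=\eta$.

Suppose $\eta t$ is a basis element. Then $\gamma t$ is idempotent, because $\mathrm{ev}$ maps generators to basis elements. Put $\mathrm{src}(t)=\xi(\gamma t)$. This non-empty set has three properties.

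- **(a)** $\mathrm{ev}$ sends every member of $\mathrm{src}(t)$ to $\eta t$. So $\mathrm{src}(t)=\{v\}$ if $\eta t$ is a variable $v$, and $\mathrm{src}(t)$ consists of pairs otherwise.
- **(b)** If $(J[\bar b],C)\in\mathrm{src}(t)$, then $J[\bar b]$ is represented by a subterm of $t$, and $C$ by a subterm of $\eta J$.
- **(c)** Let $v$ be a variable, and let $\eta t'$ also be a basis element. If $\eta t=v$, then $\mathrm{src}(t[v\mapsto t'])=\mathrm{src}(t')$. If $\eta t$ is an atom, then
$$\mathrm{src}(t[v\mapsto t'])=\{(A[v\mapsto t'],C):(A,C)\in\mathrm{src}(t)\}.$$

Property (a) is the selector law for $\mathrm{ev}$. Property (b) holds because $\gamma t$ is generated by variables and such pairs. For (c), induction shows that $\gamma(t[v\mapsto t'])$ arises from $\gamma t$ by replacing $v$ with $\gamma t'$ and each $(A,C)$ with $(A[v\mapsto t'],C)$. The selector law then applies.

**Tracing $K$.** Choose $(J[\bar b],C)\in\mathrm{src}(m)$. Apply (c) to both sides of $\delta m=p(n)$. This gives $(J[\bar d],C)\in\mathrm{src}(p)$ with $\delta\bar b=\bar d[z\mapsto n]$. By (a) and (b), $C=K[w_1,\dots,w_r]$ for subterms $w_j$ of $\eta J$ such that

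$$w_j[\bar v\mapsto\eta\bar b]=\rho_j,\qquad w_j[\bar v\mapsto\eta\bar d]=z.$$

Let $R_j$ be the new metavariable with $\eta R_j=w_j$. Then $\eta(R_j[\bar b])=\rho_j$ and $\eta(R_j[\bar d])=z$.

**Tracing the rows.** Since $\delta(R_j[\bar b])=R_j[\bar d][z\mapsto n]$, property (c) gives $\mathrm{src}(\delta(R_j[\bar b]))=\mathrm{src}(n)$. Fix $(A_0,C_0)\in\mathrm{src}(n)$. By (c) again, for each $j$ there is $(A_j,C_0)\in\mathrm{src}(R_j[\bar b])$ with $\delta A_j=A_0$.

The head of $A_j$ is the head of $A_0$. It occurs in $n$, so it is not $R_j$. By (b), $A_j$ is therefore represented by a subterm of $\bar b$, and hence of $m$. By (a), $\mathrm{ev}(A_j,C_0)=\rho_j$. The rows are distinct, so $A_1,\dots,A_r$ are distinct. ∎

The main theorem follows from the three bounds.

*Proof of Theorem 15.* Suppose $E$ has a selector, or satisfies the rank condition and has no Mal'cev term. By Lemma 18 or Lemma 17, no unifier of $S_1$ subsumes all the $\tau_r$. Lemmas 9 and 7 show that $S_1$ has type zero. So does $S_1\land S_2$, because mapping $U$ and $Q$ to $\mathsf c$ solves $S_2$.

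Suppose $E$ has a cancellation term or defines a lattice. Lemma 13 gives a gate, and by Lemma 16 no unifier of $S_2$ subsumes all the $\pi_k$. Lemmas 11 and 7, with $\theta=\pi_1$, show that $S_2$ and $S_1\land S_2$ have type zero. This includes the case of a Mal'cev term.

Finally, let $q$ be a Mal'cev term. The substitution $\mu$ that fixes $P$ and $N$ and maps

$$M[x,y]\mapsto q(M[x,y],\,M[x,x],\,P[N[x]])$$

unifies $S_1$. Every unifier $\theta$ satisfies $\theta\circ\mu\equiv_E\theta$, so $\mu$ is most general.

The special cases follow from Example 3 and Proposition 5. ∎

## 6 Most General Unifiers from One Binder

We now show that Theorem 15 does not extend to theories with binders.

Add an operator $\mathsf{ite}(a,b,u,v)$, read as "if $a=b$ then $u$ else $v$". Add also a binder $\mathsf{diff}(x.s,x.t)$, read as a point at which $s$ and $t$ differ, if there is one.

**Definition 19.** Write $u\diamond v$ for $\mathsf{ite}(a,b,u,v)$, and $d$ for $\mathsf{diff}(x.F[x],x.G[x])$. The presentation $E^+$ extends $E$ by:

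- **(D1)** $\mathsf{ite}(a,a,u,v)\equiv u$;
- **(D2)** $u\diamond u\equiv u$ and $(u\diamond v)\diamond w\equiv u\diamond w\equiv u\diamond(v\diamond w)$;
- **(D3)** $F[u\diamond v]\equiv F[u]\diamond F[v]$;
- **(D4)** $\mathsf{diff}(x.F[x]\diamond F'[x],\ x.G[x]\diamond G'[x])\equiv d\diamond\mathsf{diff}(x.F'[x],x.G'[x])$;
- **(D5)** $\mathsf{ite}(F[d],G[d],F[u],G[u])\equiv G[u]$.

**Theorem 20.** Let $E$ be first-order.

1. $E^+$ is conservative over $E$, also for terms with metavariables.
2. Every solvable $E^+$-unification problem has a most general unifier.

*Proof.* Every model of $E$ becomes a model of $E^+$ under the readings above, using a choice function for $\mathsf{diff}$. Applying this to the term model, with the free symbols interpreted by themselves, proves item 1.

For item 2, write $\equiv$ for $\equiv_{E^+}$. It suffices to treat one constraint $\forall\bar x.\,s\stackrel{?}{=}t$, since most general unifiers can be composed one constraint at a time.

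We first find terms $s^*,t^*$ without free variables, obtained from $s,t$ by one common substitution for $\bar x$, such that

$$\mathsf{ite}(s^*,t^*,s,t)\equiv t. \tag{3}$$

We use induction on the length of $\bar x$. With no variables, (3) is (D5) for constant $F$ and $G$. Otherwise, let $x$ be the last variable, and obtain $s',t'$ by substituting $\mathsf{diff}(x.s,x.t)$ for it. By (D5), $\mathsf{ite}(s',t',s,t)\equiv t$.

Take $s^*,t^*$ for $s',t'$ by induction. From now on, $u\diamond v$ means $\mathsf{ite}(s^*,t^*,u,v)$. Since $s'\diamond t'\equiv t'$, axioms (D1) and (D3) give

$$s\equiv\mathsf{ite}(s'\diamond t',t',s,t)\equiv\mathsf{ite}(s',t',s,t)\diamond\mathsf{ite}(t',t',s,t)\equiv t\diamond s.$$

Hence $s\diamond t\equiv(t\diamond s)\diamond t\equiv t$ by (D2). This is (3).

Let $\sigma$ be any unifier. For each metavariable $M$ of the problem, define

$$\mu M[\bar v]=M[\bar v]\diamond\sigma M[\bar v].$$

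Applying (D3) to one argument at a time, followed by (D2), gives

$$w(a_1\diamond b_1,\dots,a_l\diamond b_l)\equiv w(\bar a)\diamond w(\bar b)$$

for every term $w$. Together with (D2), and with (D4) for the binder, this proves $\mu w\equiv w\diamond\sigma w$ by induction on $w$. Therefore

$$\mu s\equiv s\diamond\sigma s\equiv(s\diamond t)\diamond\sigma t\equiv t\diamond\sigma t\equiv\mu t,$$

so $\mu$ is a unifier. Any unifier $\theta$ satisfies $\theta s^*\equiv\theta t^*$. By (D1), $\theta\circ\mu\equiv\theta$, so $\mu$ is most general. ∎

The binder is essential here. The conditional together with further binder-free axioms does not suffice, as long as large models remain.

**Proposition 21.** Let $E'$ be a binder-free presentation that proves (D1) and does not mention $\mathsf f,\mathsf g,\mathsf c$. Suppose it has models of arbitrarily large cardinality in which $\mathsf{ite}$ is the conditional. Then $S_2$ has type zero modulo $E'$. This applies to the extension of any consistent first-order $E$ by (D1)–(D3).

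*Proof.* The term $q(u,z,z')=\mathsf{ite}(z,z',u,z')$ satisfies item 1 of Lemma 13. Apply Lemmas 16, 11 and 7. ∎

## 7 Discussion

For the theories in Theorem 15, every sound and complete procedure returns redundant unifiers on $S_1\land S_2$. Better bindings or a better order of rules cannot prevent this. Good behaviour in the first-order case does not help either: the theorem covers Boolean algebras, abelian groups, and all consistent monoidal theories.

Theorem 20 only asserts existence. Its most general unifier is built from a given unifier, so it does not decide unifiability.

The main theorem has two limits.

1. It does not cover every consistent first-order theory. An exception would have to fail the rank condition, and so have no non-trivial finite model. It would also have no selector and no gate. We do not know whether an exception exists.
2. The shift problem uses three free operators. The statements about $S_1$ hold, with the same proofs, when these are absent. For Mal'cev theories without free operators, we prove no type-zero result.

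## 8 Conclusion and Future Work

We have given one problem of type zero modulo every first-order theory with a non-trivial finite model, and modulo several further classes of theories. Under the rank condition, its first constraint has a minimal complete set exactly when the theory has a Mal'cev term. In that case the other two constraints have none. A conservative extension with a conditional and one binder gives most general unifiers for all solvable problems.

Besides removing the two limits above, it would be useful to characterise the presentations with binders that admit minimal complete sets.
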